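# Basis Paths Can Freeze the First Layer: Lower Bounds for the $\mathcal G$-SGD Flow and Exact Descent on All Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

$\mathcal G$-SGD (Meng et al., 2019) removes the scaling symmetry of a ReLU network by optimizing the values of a set of basis paths. Once some signs are fixed, these values represent the network. *Are they also good coordinates to learn in?* We prove lower bounds for the gradient flow of $\mathcal G$-SGD on bias-free fully connected networks with softmax cross-entropy.

First, at any depth, every trajectory has finite length, provided that the input coordinates where the skeleton starts are nearly orthogonal to the span of the training inputs. With He initialization, fixed sample size and hidden widths, and $d$ inputs, the first layer then moves by a relative amount $O(d^{-1/2})$ over all time. Second, for fixed hidden widths, we construct a linearly separable problem with small margin on which the flow needs $\Omega(d)$ examples to beat chance by a constant. With one hidden layer and He initialization, every choice of basis paths has such a problem. If that layer is wide enough, weight-space gradient flow eventually learns the same problem from one example per class, with high probability. Finally, we compute the exact steepest-descent direction for *all* path values in time linear in the number of weights. Its flow is scale-invariant and has the same guarantee on this problem as the weight-space flow.

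## 1 Introduction

Overparameterized ReLU networks can fit their training data in many ways, so the optimizer decides which classifier is learned. For gradient flow in weight space with cross-entropy, this selection continues after the data are fitted. The weights diverge, the initialization is outgrown, and the direction approaches a stationary point of a margin problem (Lyu & Li, 2020; Ji & Telgarsky, 2020).

Weight space ignores the fact that rescaling a hidden node leaves the network unchanged. Meng et al. (2019) showed that a network with $m$ weights and $H$ hidden nodes is described, for fixed signs, by the values of $m-H$ basis paths. Their algorithm $\mathcal G$-SGD descends in these coordinates. They regard exact gradients for the geometry of all paths as hard to compute.

This raises a question: *does descent on basis paths keep the learning ability of ordinary gradient descent, at least if the basis is well chosen?* We give a negative answer in three steps. The lower bounds concern bias-free fully connected networks, softmax cross-entropy, and the small-step limit of $\mathcal G$-SGD, which we call the $\mathcal G$-flow.

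Firstly, we prove a confinement theorem for every depth (Theorem 3.2). The skeleton singles out one input coordinate for each first-layer node. If these coordinates are nearly orthogonal to the span of the data, the whole trajectory has finite length, with a constant independent of the input dimension $d$. For a fixed sample size and fixed hidden widths, He-initialized features therefore stay almost random forever when $d$ is large. The loss can still tend to zero, because the logits have poles at finite distance in basis path coordinates.

Secondly, we turn confinement into a lower bound on sample complexity (Theorem 5.1). On a linearly separable problem with small margin, and for fixed hidden widths, the test error stays near $1/2$ at every stopping time unless there are $\Omega(d)$ examples. This also holds for the initialization of Meng et al. With one hidden layer and He initialization, no choice of basis paths avoids such a problem (Corollary 5.2). For a sufficiently wide hidden layer, weight-space flow needs only one example per class in the limit of long training (Theorem 5.3).

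Thirdly, we show that scale invariance is not the cause. In any feedforward network without weight sharing, the exact steepest-descent direction for all path values can be computed in $O(m)$ operations (Theorem 4.1). Its flow also satisfies Theorem 5.3.

In summary, passing from all paths to a basis saves at most a constant factor per step, and it can raise the required number of examples from two to $\Omega(d)$.

## 2 Backgrounds

### 2.1 Related Works

Path-SGD (Neyshabur et al., 2015) approximates steepest descent on all path values one coordinate at a time. Lebeurrier et al. (2026) use the diagonal of the corresponding Gram matrix to select a rescaling. Meng et al. (2019) descend exactly, but on a basis, and Zhu et al. (2020) construct bases for further architectures. We know of no published lower bound on the generalization of basis path methods. The cancellation behind our Theorem 4.1 is known in other settings, namely the Fisher metric of Markov trajectories (Bagnell & Schneider, 2003) and the tangent gauge of matrix product states (Haegeman et al., 2011). We adapt it to path values.

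Lazy training is usually caused by a large width or output scale (Chizat et al., 2019). For classification losses it can be a temporary phase that ends when the loss is small enough (Moroshko et al., 2020). Our confinement holds at fixed hidden widths and never ends. The closest result in spirit is that of Kerekes et al. (2021), who show that natural gradient descent can lose the useful bias of deep linear models. Their mechanism is invariance under all reparameterizations, which the $\mathcal G$-flow does not have.

Our proofs use the balance identity of Du et al. (2018) and the conservation of the norm of scale-invariant parameters (Arora et al., 2019). Lemma 8.1 adapts the talweg method of Kurdyka (1998) and D'Acunto & Kurdyka (2006) to the nonsmooth gradients of Bolte & Pauwels (2021). The monotonicity argument for Theorem 5.3 is related to the analysis of orthogonally separable data by Phuong & Lampert (2021).

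### 2.2 ReLU Neural Networks

We consider a bias-free fully connected network with $d$ inputs, hidden widths $h_1,\dots,h_{L-1}$, and $K$ linear outputs, where $L,K\ge2$. The activation is $\sigma(t)=\max(t,0)$. The edge from node $\alpha$ to node $\beta$ has weight $w_{\alpha\beta}$. First-layer node $j$ has incoming weights $u_j\in\mathbb R^d$, and $U$ is the matrix with rows $u_j$. The value $v_p(w)$ of an input–output path $p$ is the product of its weights. Vector norms are Euclidean.

The loss $\mathcal L$ is the softmax cross-entropy summed over $n$ examples $(x_i,y_i)$. We write $P$ for the orthogonal projection onto the span of the $x_i$.

Back-propagation may use any number in $[0,1]$ for $\sigma'(0)$, separately for each node and example. A *gradient* $g$ is any convex combination of its possible outputs. Gradients have four properties.

- **(B1)** At each hidden node $\alpha$, $\sum_\beta w_{\beta\alpha}g_{\beta\alpha}=\sum_\beta w_{\alpha\beta}g_{\alpha\beta}=:r_\alpha$.
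- **(B2)** At each node $\alpha$ of the last hidden layer, $\sum_\beta g_{\alpha\beta}=0$.
- **(B3)** The block $g_j$ belonging to $u_j$ lies in the range of $P$.
- **(B4)** Along any absolutely continuous curve, for almost every $t$, $\frac{d}{dt}\mathcal L=\langle g,\dot w\rangle$ for every gradient $g$ at $w(t)$.

Here (B1) follows from $t\sigma'(t)=\sigma(t)$, and (B2) from the invariance of softmax under a common shift of the logits. Property (B3) is immediate. Property (B4) holds because the derivative of each preactivation vanishes almost everywhere on its zero set.

A *trajectory* of a flow is a locally absolutely continuous curve on an interval $[0,T)$, $T\le\infty$, that satisfies the flow equation almost everywhere for some gradient. The *weight-space flow* is $\dot w=-g$.

*He initialization* draws the weights independently from $\mathcal N(0,2/\text{fan-in})$. *Unit initialization* is that of Meng et al.: it uses their skeleton and resets the skeleton weights of a He-initialized network to $1$.

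## 3 Confinement in $\mathcal G$-Space

We first write the network in basis path coordinates, and then bound the length of the flow.

### 3.1 Skeleton Coordinates

**Definition 3.1 (skeleton).** A skeleton selects, for every hidden node, one incoming *entry edge* and one outgoing *free edge*. For each of the $m-H$ non-free edges $e$, the basis path $p(e)$ extends $e$ backward along entry edges and forward along free edges. The entry edge of first-layer node $j$ is its *pivot edge*, and it starts at the *pivot input* $k_j$.

The skeleton method of Meng et al. is the case of equal hidden widths in which diagonal edges are selected between hidden layers, while pivot inputs and outputs are assigned cyclically.

$\mathcal G$-SGD fixes the signs of the free weights. We rescale so that the free edge of $\alpha$ has weight $\varepsilon_\alpha\in\{\pm1\}$. Let $A_\alpha$ be the product of the weights on the entry edges leading from an input to $\alpha$, with $A_\alpha=1$ at inputs. For a non-free edge $e$ leaving $\alpha$, put $z_e=A_\alpha w_e$. This is $v_{p(e)}$ up to a fixed sign.

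For hidden $\alpha$ we have $A_\alpha=\pm z_{e'}$, where $e'$ is the last non-free edge on the entry path to $\alpha$. Hence the non-free weights are

$$w_e=z_e\ \text{ in the first layer},\qquad w_e=\pm z_e/z_{e'}\ \text{ in later layers}. \tag{1}$$

Let $\Omega$ be the set where these denominators are nonzero. The **$\mathcal G$-flow** is $\dot z=-(\partial w/\partial z)^{\top}g$ on $\Omega$. Its Euler discretization with minibatches is $\mathcal G$-SGD.

We split $z$ into two parts. The *core* $z_c$ consists of the pivot weights $a_j=u_{j,k_j}$ and all coordinates beyond the first layer. The remaining coordinates form the vectors $\bar u_j$, where the bar sets entry $k_j$ to zero. By (1), the weights beyond the first layer depend only on ratios of core coordinates.

Let $P_j$ project onto the span of the training inputs with entry $k_j$ set to zero. By (B3), the only part of $z$ that moves is

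$$\zeta=(z_c,\;P_1\bar u_1,\dots,P_{h_1}\bar u_{h_1}).$$

### 3.2 The Length of the Flow

**Theorem 3.2 (confinement).** *For every $n$, $K\ge2$ and list of hidden widths there are constants $C,\tau_0>0$ with the following property. Take any $d$, any skeleton, and any $n$ examples such that*

$$|P\mathbf e_{k_j}|\le\tau_0\quad\text{for every pivot input }k_j. \tag{2}$$

*Then every trajectory of the $\mathcal G$-flow satisfies*

$$\int_0^T|\dot z|\,dt\le C\,|\zeta(0)|.$$

*In particular, $z(t)$ converges to a finite point as $t\to T$.*

Condition (2) holds for all $n$ and $d$ if the pivot inputs vanish on the training set. It also holds with probability tending to one for a fixed number of independent uniformly random unit vectors as $d\to\infty$. The constants are not explicit.

The idea is as follows. Up to a common shift, the logits can be scaled in two ways: by scaling all of $z$, or by moving only the core. Comparing the two shows that $|z|^2$ grows by at most $O(|z_c|)$ per unit of length. The norm of the core is almost conserved, so reaching a large radius $\rho$ takes far more than $\rho$ units of length. But a tame gradient trajectory in a ball of radius $\rho$ has length $O(\rho)$.

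**Corollary 3.3.** *Fix $n$, $K\ge2$, the hidden widths and $\eta>0$. There is $C'$ such that, for large $d$ and any fixed unit training inputs satisfying (2), the following hold with probability at least $1-\eta$ over He initialization, at all times on every $\mathcal G$-flow trajectory.*

1. *Both $|u_j(t)-u_j(0)|$ and $|Pu_j(t)|$ are at most $C'|u_j(0)|/\sqrt d$, for every $j$.*
2. *For all $i,i'$, some point within distance $C'/\sqrt d$ of $x_i$ has exactly the same logits as $x_{i'}$.*

Thus the classifier has geometric margin $O(d^{-1/2})$ even on two orthogonal examples with different labels.

For one hidden layer and two classes, we obtain explicit constants and a bound for discrete steps. Node $j$ then has two core coordinates, $a_j$ and $b_j$, and its outgoing weights are $\varepsilon_j$ and $b_j/a_j$.

**Theorem 3.4.** *Let $L=K=2$, and suppose that the pivot inputs vanish on the training set. For each node $j$, the $\mathcal G$-flow conserves $R_j^2=a_j^2+b_j^2$ and*

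$$|\bar u_j|^2-b_j^2+\varepsilon_j\bigl(a_jb_j+R_j^2\arctan(b_j/a_j)\bigr).$$

*Moreover,*

$$|\bar u_j(t)|^2\le|\bar u_j(0)|^2+(1+\pi)R_j(0)^2+8Q_j(t) \tag{3}$$

*with $Q_j=0$. For $\mathcal G$-SGD with arbitrary minibatches and step sizes, (3) holds as long as $a_j$ keeps its sign, where $Q_j(t)$ is the sum of the squared lengths of the steps taken by $(\bar u_j,a_j,b_j)$.*

Confinement is compatible with zero limiting loss. Take one hidden node with $\varepsilon=1$ and one unit input $x$ that vanishes at the pivot, labeled by the output of the free edge. Put $p=u\cdot x$ and $c=1-b/a$, both initially positive. Then

$$\dot p=\frac{c}{1+e^{cp}},\qquad \dot c=\frac{p\,(1+(1-c)^2)^2}{R^2(1+e^{cp})}.$$

By (3), $p$ stays bounded. So the solution exists for all time, $c\to\infty$, and the loss tends to zero as $z$ approaches the pole $a=0$.

Some condition like (2) is necessary. If instead $x=\mathbf e_{k_1}$ and $a>0$, the logits are $(a,b)$ and $z$ diverges.

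## 4 Algorithm: Exact Descent on All Paths

We now keep every path. In this section the network may be any directed acyclic graph without weight sharing, with inputs as sources and outputs as sinks. The steepest-descent direction for the vector of all path values solves

$$\min_\delta\ \langle g,\delta\rangle+\frac12\sum_{p}\langle\nabla v_p(w),\delta\rangle^2. \tag{4}$$

Restricting the sum to basis paths gives the $\mathcal G$-flow. Keeping only the diagonal of the quadratic form gives Path-SGD.

Set $F=1$ at inputs and $B=1$ at outputs, and define recursively

$$F_\beta=\sum_\alpha F_\alpha w_{\alpha\beta}^2,\qquad B_\alpha=\sum_\beta w_{\alpha\beta}^2B_\beta. \tag{5}$$

**Theorem 4.1.** *Suppose that $F_\alpha B_\alpha>0$ at every hidden node and that $g$ satisfies (B1). Then (4) is minimized by*

$$\delta_{\alpha\beta}=-\frac{g_{\alpha\beta}}{F_\alpha B_\beta}+\frac{r_\alpha w_{\alpha\beta}}{F_\alpha B_\alpha}, \tag{6}$$

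*where the second term is omitted if $\alpha$ is an input. The minimizer is unique up to infinitesimal rescalings. Formula (6) commutes with positive scaling and takes $O(m)$ arithmetic operations.*

> **Algorithm 1: All-path descent.** At each iteration:
> 1. Compute $g$ by back-propagation.
> 2. Compute $F$ and $B$ by (5), and $r$ by (B1).
> 3. Add the learning rate times (6) to $w$.

The first term of (6) is the Path-SGD direction. One correction per hidden node therefore makes that direction exact. We call $\dot w=\delta$ the **all-path flow**. It behaves in the opposite way to Corollary 3.3.

**Proposition 4.2.** *For the networks of Section 2.2, if $\mathcal L\to0$ along the weight-space flow or the all-path flow, then $\max_{j:u_j\ne0}|Pu_j|/|u_j|\to1$.*

## 5 A Separation in Sample Complexity

We compare the three flows on one learning problem. Let $K=2$, with classes $\pm1$. Let $f$ be the logit of class $+1$ minus that of class $-1$, and predict $+1$ exactly when $f>0$.

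Fix a signal coordinate $k_*$, a set $J$ of other coordinates, and $\gamma\in(0,1]$. Draw $y\in\{\pm1\}$ and $k\in J$ independently and uniformly, and put

$$x=\gamma y\,\mathbf e_{k_*}+\mathbf e_k. \tag{7}$$

The signal coordinate classifies perfectly, and $k$ is noise. Throughout, $\{k_*\}\cup J$ contains no pivot input. This allows $|J|=d-h_1-1$.

### 5.1 Lower Bounds for Basis Paths

**Theorem 5.1.** *Fix the hidden widths and $\eta\in(0,1/6)$. There is $M_0$, and for each $n$ there is $\gamma_0>0$, such that the following holds whenever*

$$|J|\ge M_0,\qquad n\le\eta|J|,\qquad\gamma\le\gamma_0/\sqrt d.$$

*Use He initialization with any skeleton, or unit initialization. With probability at least $1-\eta$ over the initialization, for every set of $n$ examples of the form (7), every $\mathcal G$-flow trajectory has test error at least $\frac12-3\eta$ at all times.*

*For one hidden layer, $\gamma_0$ does not depend on $n$. In that case the conclusion also holds for $\mathcal G$-SGD, as long as every $a_j$ keeps its sign and the squared step lengths sum to at most $|z(0)|^2$.*

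For an arbitrary basis, the $\mathcal G$-flow means gradient flow in the basis values, with the weights following continuously. It is defined where the formulas for the other path values have nonzero denominators.

**Corollary 5.2.** *Consider one hidden layer of width $h$, two classes and He initialization. For every set of basis paths there are $k_*$ and $J$, with $|J|\ge(d-h)/2^h-1$, for which Theorem 5.1 holds for the $\mathcal G$-flow of that basis.*

### 5.2 Comparison with Weight Space and All Paths

**Theorem 5.3.** *Consider one hidden layer of width $h$, either initialization, and any $\gamma\in(0,1]$. Fix $n$ examples of the form (7). Suppose that each class has an example whose noise coordinate occurs in no example of the other class. With probability at least*

$$1-2(3/4)^{\lfloor h/2\rfloor}-C_0h^{3/2}\sqrt{n/d},$$

*where $C_0$ is absolute, the weight-space flow and the all-path flow exist for all time, and each of their trajectories has test error at most $n/|J|$ for all sufficiently large $t$.*

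Now fix a large $h$, let $d\to\infty$, and take $\gamma=\gamma_0/\sqrt d$. From one example per class, with different noise coordinates, these two flows reach error $O(1/d)$. From the same initial network, the $\mathcal G$-flow stays near chance even with a number of examples proportional to $d$. The order $d$ is the largest possible for a sample bound of this kind, since $O(d)$ examples make every network of this fixed width that fits the data generalize (Bartlett et al., 2019).

## 6 Conclusion

Basis paths suffice to represent a ReLU network, but their gradient flow can drive the softmax loss to zero by approaching a pole while the first layer stays near its initialization. This can cost a factor of order $d$ in sample complexity, and with one hidden layer no change of basis removes the cost. Exact descent on all paths avoids it on the same example, with the same order of work per step.

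The results have limits. For deep networks they concern continuous time, and the constants depend on $n$ in an unspecified way. Theorem 5.3 gives no bound on training time. We do not treat single-logit losses, weight decay or batch normalization, so our results do not contradict the experiments of Meng et al. Whether every basis of a deep network admits a similar lower bound remains open.

# Appendix

## 7 Notations

| Notation | Object |
|---|---|
| $z,\ z_c,\ \zeta$ | basis path coordinates, their core, their moving part |
| $k_j,\ a_j$ | pivot input and pivot weight of first-layer node $j$ |
| $\bar u_j,\ \bar g_j$ | $u_j$ and $g_j$ with entry $k_j$ set to zero |
| $s_j$ | absolute product of the initial free weights from $j$ to the output, before rescaling |
| $O_{\mathbb P}$ | a bound in probability, uniform in $d$ |

The rescaling of Section 3.1 multiplies the initial row $j$ of the first layer by $s_j$.

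## 8 Some Concepts in Tame Geometry

A set or map is *definable* if it is given by a first-order formula over the reals using $+$, $\times$, $<$ and $\exp$. This structure is o-minimal (Wilkie, 1996). We use two consequences (van den Dries, 1998, Chapters 3, 6 and 7).

- **Definable choice.** A definable family of nonempty sets has a definable selection.
- **Uniform monotonicity.** For a definable family of maps from subsets of $\mathbb R$ to $\mathbb R^N$, there is one integer $k$ such that each domain splits into at most $k$ points and open intervals, with every coordinate $C^1$ and monotone on each interval.

**Lemma 8.1.** *Let $(\Omega_\theta,\mathcal L_\theta,D_\theta)$ be a definable family. Suppose that $\Omega_\theta\subset\mathbb R^N$ is open, $\mathcal L_\theta$ is locally Lipschitz on it, and $D_\theta(\zeta)$ is a nonempty compact set of gradients satisfying (B4). There is $\Lambda\ge1$ such that, for all $\theta$ and $\rho$, every absolutely continuous solution of $\dot\zeta\in-D_\theta(\zeta)$ on a compact interval with $|\zeta|\le\rho$ has length at most $\Lambda\rho$.*

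*Proof.* We omit $\theta$. Let $S=\{\zeta\in\Omega:|\zeta|\le\rho\}$ and $I=\mathcal L(S)$, and define

$$\mu(\zeta)=\min_{g\in D(\zeta)}|g|,\qquad\psi(r)=\inf\{\mu(\zeta):\zeta\in S,\ \mathcal L(\zeta)=r\}\quad(r\in I).$$

For $\epsilon>0$, choose $\Gamma(r)\in S$ with $\mathcal L(\Gamma(r))=r$ and $\mu(\Gamma(r))\le\psi(r)+\epsilon$, definably in $(\theta,\rho,\epsilon,r)$. Uniform monotonicity gives $\int_I|\Gamma'|\le2kN\rho$, with $k$ independent of $\theta,\rho,\epsilon$.

Applying (B4) to $\Gamma$ gives $1\le(\psi+\epsilon)|\Gamma'|$ almost everywhere. Hence

$$\int_I\frac{dr}{\psi(r)+\epsilon}\le2kN\rho.$$

Along a solution, $\frac d{dt}\mathcal L=-|\dot\zeta|^2$ and $|\dot\zeta|\ge\psi(\mathcal L)$ almost everywhere. Therefore

$$\int\frac{|\dot\zeta|^2}{|\dot\zeta|+\epsilon}\,dt\le\int\frac{-\frac d{dt}\mathcal L}{\psi(\mathcal L)+\epsilon}\,dt\le2kN\rho.$$

Let $\epsilon\downarrow0$ and take $\Lambda=2kN$. $\square$

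The lemma does not require the solution to stay away from the boundary of $\Omega$. This lets us use it near the poles.

## 9 Proofs of Theoretical Results

### 9.1 Proof of Theorem 3.2

*Step 1: the length is at most linear in the radius.* We have

$$u_j\cdot x_i=a_jx_{i,k_j}+(P_j\bar u_j)\cdot(P_jx_i),$$

so the loss and its gradients depend only on $\zeta$. Express each $P_j\bar u_j$ in an orthonormal basis of the range of $P_j$, padding with zeros to $n$ coordinates. Then $\zeta$ follows a gradient flow in a space whose dimension does not depend on $d$, and $|\dot\zeta|=|\dot z|$.

The data enter through the numbers $x_{i,k_j}$ and the coordinates of the vectors $P_jx_i$, which we treat as real parameters. There are finitely many choices of labels, signs and skeleton edges beyond the first layer. The losses are definable. So are their gradient sets, because convex hulls are definable by Carathéodory's theorem. Property (B4) passes through the smooth map (1). Lemma 8.1 thus applies, with $\Lambda$ depending only on $n$, $K$ and the hidden widths.

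Put $\kappa=1+\sqrt{Kh_{L-1}}$ and $\tau_0=1/(8\kappa\Lambda^2)$.

*Step 2: the norm of the core is almost conserved.* Scaling $z_c$ scales the pivot weights and changes no other weight. Hence

$$\tfrac12\tfrac d{dt}|z_c|^2=-\sum_ja_jg_{j,k_j}. \tag{8}$$

By (B3) and (2), $|g_{j,k_j}|\le\tau_0|g_j|$, and so $|g_{j,k_j}|\le2\tau_0|\bar g_j|$. Since $\frac d{dt}\bar u_j=-\bar g_j$ and $z_c\neq0$ on $\Omega$, Cauchy–Schwarz gives

$$\tfrac d{dt}|z_c|\le2\tau_0|\dot z|. \tag{9}$$

*Step 3: the core controls the growth of the radius.* The quantity $|z|^2-|\zeta|^2$ is constant. Adding the contribution of the $\bar u_j$ to (8) gives

$$\tfrac12\tfrac d{dt}|\zeta|^2=-\sum_ju_j\cdot g_j.$$

Summing (B1) over the hidden nodes and then applying (B2), we get

$$\sum_ju_j\cdot g_j=\sum_{\alpha,\beta}w_{\alpha\beta}g_{\alpha\beta}=\sum_{\alpha,\beta}(w_{\alpha\beta}-\varepsilon_\alpha)g_{\alpha\beta},$$

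where both sums on the right run over last-layer edges. Free edges contribute zero to the last sum.

For a non-free last-layer edge, $z_{\alpha\beta}$ affects only $w_{\alpha\beta}=z_{\alpha\beta}/A_\alpha$. Thus $\dot z_{\alpha\beta}=-g_{\alpha\beta}/A_\alpha$. Summing over these edges and using $|A_\alpha|\le|z_c|$, we obtain

$$\tfrac12\tfrac d{dt}|\zeta|^2=\sum_{\alpha,\beta}(z_{\alpha\beta}-\varepsilon_\alpha A_\alpha)\dot z_{\alpha\beta}\le\kappa|z_c|\,|\dot z|. \tag{10}$$

*Step 4: conclusion.* Fix $T'<T$. Let $\rho=\max_{[0,T']}|\zeta|$, and let $\ell$ be the length on $[0,T']$. Step 1 gives $\ell\le\Lambda\rho$. By (9), $|z_c|\le|\zeta(0)|+2\tau_0\ell$ on this interval. Integrating (10) and using $|\zeta(0)|\le\rho$ yields

$$\rho^2\le|\zeta(0)|^2+2\kappa\bigl(|\zeta(0)|+2\tau_0\Lambda\rho\bigr)\Lambda\rho\le(1+2\kappa\Lambda)|\zeta(0)|\rho+\tfrac12\rho^2.$$

Hence $\ell\le2\Lambda(1+2\kappa\Lambda)|\zeta(0)|$. Let $T'\uparrow T$. $\square$

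### 9.2 Proof of Corollary 3.3

Up to sign, every core coordinate is the value of a path that starts with a pivot edge. Initially it is therefore an $\mathcal N(0,2/d)$ variable times later weights, whose laws do not depend on $d$.

Also, $u_j(0)/s_j\sim\mathcal N(0,2I/d)$, both $s_j$ and $1/s_j$ are $O_{\mathbb P}(1)$, and $P,P_j$ have rank at most $n$. So $|\zeta(0)|$ and $|Pu_j(0)|$ are $O_{\mathbb P}(d^{-1/2})$. Theorem 3.2 gives

$$\sup_t\|U(t)-U(0)\|_F=O_{\mathbb P}(d^{-1/2}).$$

The Gram matrix of the vectors $u_j(0)/s_j$ tends to $2I$ in probability. This proves part 1. It also shows that, with the required probability, $U(t)$ has full row rank and a uniformly bounded pseudoinverse. The point

$$x'=x_i+U(t)^+U(t)(x_{i'}-x_i)$$

satisfies $U(t)x'=U(t)x_{i'}$ and $|x'-x_i|\le2\|U(t)^+\|\,\|U(t)P\|$. This proves part 2. $\square$

### 9.3 Proof of Theorem 3.4

We omit $j$. Let $\Delta$ denote either the velocity or one minibatch step. Since $g_{j,k_j}=0$, the computations for (8) and (10) apply to each node separately and give

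$$a\Delta a+b\Delta b=0,\qquad\bar u\cdot\Delta\bar u=(b-\varepsilon a)\Delta b. \tag{11}$$

Put $\varphi=\arctan(b/a)$ and $\Psi(a,b)=b^2-\varepsilon(ab+R^2\varphi)$. Then

$$\nabla\Psi=\bigl(0,\,2(b-\varepsilon a)\bigr)-2\varepsilon\varphi\,(a,b).$$

By (11), $\nabla\Psi\cdot(\Delta a,\Delta b)=2\bar u\cdot\Delta\bar u$. This identity and the first equation of (11) give the two conservation laws.

Next, $ab+R^2\varphi=R^2(\tfrac12\sin2\varphi+\varphi)$ has absolute value at most $\pi R^2/2$. Hence

$$-\tfrac\pi2R^2\le\Psi\le(1+\tfrac\pi2)R^2, \tag{12}$$

which proves (3) for the flow.

For discrete steps, (11) gives $R(t)^2\le R(0)^2+Q(t)$. The second derivatives of $\Psi$ are

$$\Psi_{aa}=-2\varepsilon\varphi+\frac{2\varepsilon ab}{R^2},\qquad\Psi_{ab}=-\frac{2\varepsilon a^2}{R^2},\qquad\Psi_{bb}=2-2\varepsilon\varphi-\frac{2\varepsilon ab}{R^2},$$

so the Hessian has norm at most $5+\pi<9$. While $a$ keeps its sign, each step stays in one open half-plane. By Taylor's theorem, a step increases $|\bar u|^2-\Psi$ by at most $|\Delta\bar u|^2+\frac92|(\Delta a,\Delta b)|^2$. Summing and applying (12) proves (3), since $\frac92+1+\frac\pi2<8$. $\square$

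### 9.4 Proofs of Theorem 4.1 and Proposition 4.2

*Theorem 4.1.* A positive scaling multiplies $w_{\alpha\beta}$ by $c_\beta/c_\alpha$, where $c=1$ at inputs and outputs. It multiplies $g_{\alpha\beta}$ by $c_\alpha/c_\beta$, $F_\alpha$ by $c_\alpha^2$, and $B_\alpha$ by $c_\alpha^{-2}$. So (6) transforms as $w$ does, and (4) is unchanged.

Taking $c_\alpha=\sqrt{B_\alpha}$, we may assume $B=1$ at all hidden nodes. The outgoing vector $w_\alpha$ of each hidden node then has norm one. Call $\delta$ *tangent* if $\delta_\alpha\perp w_\alpha$ at every hidden node.

An infinitesimal rescaling has entries $(\phi_\beta-\phi_\alpha)w_{\alpha\beta}$, with $\phi=0$ at inputs and outputs. It is orthogonal to every $\nabla v_p$ and, by (B1), to $g$. Every $\delta$ becomes tangent after we subtract the rescaling defined in reverse topological order by

$$\phi_\alpha=\sum_\beta w_{\alpha\beta}^2\phi_\beta-\langle\delta_\alpha,w_\alpha\rangle.$$

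It therefore suffices to minimize over tangent vectors. Expand

$$\sum_p\Bigl(\sum_{e\in p}\delta_e\prod_{e'\in p\setminus\{e\}}w_{e'}\Bigr)^2.$$

In a cross term, the later of the two marked edges leaves a hidden node $\alpha$. Fix the path up to $\alpha$ and the earlier marked edge. Summing over all continuations produces the factor $\sum_\beta\delta_{\alpha\beta}w_{\alpha\beta}B_\beta=0$. The diagonal terms sum to $\sum_\alpha F_\alpha|\delta_\alpha|^2$.

The objective is thus $\sum_\alpha\bigl(\langle g_\alpha,\delta_\alpha\rangle+\frac12F_\alpha|\delta_\alpha|^2\bigr)$, where $g_\alpha$ denotes the outgoing block. Its unique tangent minimizer is $-g_\alpha$ at inputs and $-(g_\alpha-r_\alpha w_\alpha)/F_\alpha$ at hidden nodes. This is (6). Computing it visits each edge a bounded number of times. $\square$

*Proposition 4.2.* Formula (6) gives $\sum_\beta w_{\alpha\beta}\delta_{\alpha\beta}B_\beta=0$ at hidden nodes. By backward induction, the all-path flow conserves $B$ at every hidden node. Hence the weights beyond the first layer stay bounded. In weight space, (B1) shows that the differences between the squared Frobenius norms of the layers are conserved.

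In both cases the logits are bounded in terms of $\|U\|_F$, so $\mathcal L\to0$ forces $\|U\|_F\to\infty$. By (B3), both flows leave every $(I-P)u_j$ unchanged. Taking the longest row proves the claim. $\square$

### 9.5 Proofs of Theorem 5.1 and Corollary 5.2

*Theorem 5.1.* The pivot inputs vanish on the data, so Theorem 3.2 gives $|z(t)|\le(1+C)|z(0)|$. For one hidden layer, Theorem 3.4 gives instead

$$|z(t)|^2\le(2+\pi)|z(0)|^2+9\sum_jQ_j(t)\le16|z(0)|^2,$$

for every $n$ and also for the stated discrete iterates.

Under either initialization, $|z(0)|$ and all $1/s_j$ are $O_{\mathbb P}(1)$. Put $\theta(t)=(u_{j,k_*}(t)/s_j)_j$. With probability at least $1-\eta/2$, we have $|\theta(t)|\le C_1$ for all training sets, trajectories and times. The constant $C_1$ is independent of $d$ and $\gamma$, and also of $n$ when $L=2$.

For $k\in J$, let $G_k=(u_{j,k}(0)/s_j)_j$. These vectors are independent with law $\mathcal N(0,2I/d)$. If $k$ does not occur in the training set, column $k$ of $U$ never changes. For such $k$, the output on (7) is

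$$f_t(x)=\Phi_t\bigl(G_k+\gamma y\,\theta(t)\bigr),$$

where $\Phi_t$ consists of the first ReLU and the later layers, with the factors $s_j$ absorbed.

Consider all sets $\{G:\Phi(G+b)>0\}$, with arbitrary later weights and arbitrary $b\in\mathbb R^{h_1}$. They are decision regions of one fixed ReLU architecture. Their VC dimension is therefore finite and depends only on the hidden widths (Bartlett et al., 2019). By the distribution-free uniform law of large numbers (Vapnik & Chervonenkis, 1971), there is $M_0$ such that, for $|J|\ge M_0$, all their frequencies among the $G_k$ are within $\eta$ of their Gaussian measures with probability at least $1-\eta/2$.

Suppose both events occur. At most $n$ noise coordinates appear in training, so the test error is at least

$$\tfrac12\mathbb P\bigl[\Phi_t(G+\gamma\theta)\le0\bigr]+\tfrac12\mathbb P\bigl[\Phi_t(G-\gamma\theta)>0\bigr]-\eta-\frac n{|J|},$$

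where $G\sim\mathcal N(0,2I/d)$ is a fresh variable. The total variation distance between the laws of $G\pm\gamma\theta$ is at most $\gamma|\theta|\sqrt{d/2}\le\gamma_0C_1$. The first two terms therefore sum to at least $(1-\gamma_0C_1)/2$. Take $\gamma_0=\eta/C_1$. $\square$

*Corollary 5.2.* The paths through node $j$ correspond to the edges of the complete bipartite graph on $d$ inputs and two outputs. Their vectors are independent exactly when these edges form a forest. Different hidden nodes use disjoint weights, so a basis consists of one spanning tree per node.

In such a tree, exactly one input $k_j$ is joined to both outputs. Every other input is joined to exactly one. Among the inputs that are not any $k_j$, at least $(d-h)/2^h$ share the same list $(o_1,\dots,o_h)$ of outputs. Take these inputs as $\{k_*\}\cup J$.

Let $a_j$ and $b_j$ be the values of the paths $(k_j,j,o_j)$ and $(k_j,j,-o_j)$. For a selected input $k$,

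$$v_{(k,j,-o_j)}=v_{(k,j,o_j)}\,b_j/a_j.$$

So $a_j\ne0$ along the flow, and the weight from $j$ to $o_j$ keeps its sign.

On inputs of the form (7), the logits are now the same function of the same path values as for the skeleton with pivots $k_j$ and free edges $(j,o_j)$. All other basis coordinates have zero gradient. The trajectory thus makes the same predictions as a trajectory for that skeleton, and Theorem 5.1 applies. $\square$

### 9.6 Proof of Theorem 5.3

Write $f(x)=\sum_jc_j\sigma(u_j\cdot x)$, where $c_j=w_{j,+}-w_{j,-}$. For the all-path flow, rescale so that each outgoing vector $w_j$ has norm one. The flow preserves this normalization. Put

$$\lambda_i=(1+e^{y_if(x_i)})^{-1},\qquad S_j=\sum_i\lambda_iy_i\sigma(u_j\cdot x_i).$$

Both flows satisfy

$$\dot u_j=c_j\sum_i\lambda_i\sigma'_{ij}y_ix_i,\qquad\tfrac d{dt}|u_j|^2=2c_jS_j, \tag{13}$$

where $\sigma'_{ij}\in[0,1]$ is the slope used at $u_j\cdot x_i$.

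*Step 1: the output coefficients stay away from zero.* In weight space, $\dot c_j=2S_j$, so $c_j^2-2|Pu_j|^2$ is conserved. In the all-path flow, $\dot c_j=(2-c_j^2)S_j/|u_j|^2$, so $(2-c_j^2)|u_j|^2$ is conserved. Moreover $|u_j(t)|\ge|(I-P)u_j(0)|$.

Consequently, $c_j$ keeps its sign and $\inf_t|c_j|>0$ in both flows, provided the initial weights satisfy

$$|c_j|>\sqrt2\,|Pu_j|\qquad\text{and}\qquad|c_j|/|w_j|>\sqrt2\,q_j,\quad q_j:=|Pu_j|/|u_j|. \tag{14}$$

In both flows, $c_j$ is bounded whenever $u_j$ is. Under (14), $|u_j|$ stays away from zero and both velocities grow at most linearly. Since the gradient sets are convex, compact and upper semicontinuous, trajectories exist and extend to all times.

We now bound the probability that (14) fails. Initially $w_j$ is independent of $u_j$, and

$$\mathbb E|Pu_j|\le\sqrt{2n/d},\qquad\mathbb Eq_j\le\sqrt{n/(d-1)}.$$

The variable $c_j$ is Gaussian with density $O(\sqrt h)$, so the first condition fails with probability $O(\sqrt{hn/d})$.

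For the second condition, fix $q_j=q$. Under He initialization the direction of $w_j$ is uniform, and the failure probability is at most $q$. Under unit initialization, $w_j=(1,\omega)$ up to order, with $\omega\sim\mathcal N(0,2/h)$. If $q\le\frac12$, failure implies $\omega^2-4\omega+1\le0$, hence $|\omega|<4$ and $|1-\omega|\le6q$. The failure probability is thus $O(\sqrt h\,q)$, a bound that is trivial for $q>\frac12$. A union bound shows that (14) holds for all $j$ except with probability $C_0h^{3/2}\sqrt{n/d}$.

*Step 2: a node is either bounded or learns the signal.* Let $\chi_j=\operatorname{sign}c_j$. Since $y_ix_{i,k_*}=\gamma$ and $|x_i|\le\sqrt2$, equation (13) gives

$$\chi_j\dot u_{j,k_*}=\gamma|c_j|\sum_i\lambda_i\sigma'_{ij}\ge\frac\gamma{\sqrt2}|\dot u_j|.$$

So either $u_j$ and $c_j$ are bounded, or $\chi_ju_{j,k_*}\to+\infty$. In the second case we call the node *growing*.

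*Step 3: each class has a growing node.* For a class $y$, let $x^y$ be the example given by the hypothesis. Then $y\,y_i\,x_i\cdot x^y\ge0$ for every $i$.

Consider the initial event that $\chi_j=y$ and $u_j\cdot x^y>0$. Under He initialization it has probability $1/4$ for every node. Under unit initialization it has probability at least $1/4$ for each node whose free edge leads to output $y$, and there are at least $\lfloor h/2\rfloor$ such nodes. By independence, both classes have a node with this property except with probability $2(3/4)^{\lfloor h/2\rfloor}$.

Suppose that no node of sign $y$ is growing. Nodes of the other sign contribute nonpositively to $yf(x^y)$, so $yf(x^y)$ is bounded above. The coefficient $\lambda$ of this example is therefore bounded below by a positive constant.

For the node just found, (13) shows that $u_j\cdot x^y$ is nondecreasing and so stays positive. Its derivative is then at least $|c_j|\lambda$, which is bounded away from zero. Hence $u_j$ is unbounded, a contradiction.

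*Step 4: test points.* Let $x=\gamma y\,\mathbf e_{k_*}+\mathbf e_k$, where $k$ does not occur in training. Then

$$u_j(t)\cdot x=\gamma y\,u_{j,k_*}(t)+u_{j,k}(0).$$

The contribution to $yf(x)$ of a growing node of sign $y$ tends to $+\infty$. A growing node of sign $-y$ is eventually inactive, and all other contributions are bounded. So $yf(x)\to+\infty$. There are finitely many such points, and their total probability is at least $1-n/|J|$. $\square$
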